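# Beyond Client-Specific Windows: Dimension and the Minimax Rate of Federated Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

A server tracks the minimizer of a weighted average of client losses while each client's distribution drifts at its own speed. Dorn et al. (2026) proved upper and lower bounds on the time-averaged error that differ by up to the sixth root of the number of memory scales, and asked whether this factor is necessary. We show that the answer depends on the dimension $d$.

Sort the clients into dyadic scales with drift–noise masses $S_j$, allow $W$ mergers of neighbouring scales, and maximize over the resulting groups $I$:
$$\mathcal H(W)=\max\Big(\sum_I\Big(\sum_{j\in I}S_j\Big)^{4/3}\Big)^{1/2}.$$
On a domain of diameter $D$, the known lower bound is $D\mathcal H(0)$ and the known upper bound is $D\mathcal H(\infty)$.

Memories with signed weights attain $D\mathcal H(0)$ in every fixed dimension, improving the upper bound by an unbounded factor. In high dimension, a new lower bound shows that $D\mathcal H(\infty)$ is optimal. In between, the rate on a ball with smoothness $L$ is $D\min\{\mathcal H(d),\mathcal H(0)+LD\}$, up to a factor logarithmic in $L$. These rates hold once the sampling and start-up terms are of lower order.

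## 1 Introduction

A client that averages old observations pays a bias for their age. When many clients feed one objective, the usual analysis adds these biases. A steady trend does push every ordinary window average in the same direction. A memory with signed weights can cancel trends, however, and its remaining bias oscillates on the client's own time scale. Oscillations on different scales rarely line up at a fixed point of the domain. They can still line up along the path of a moving minimizer, and the dimension decides how many can do so.

**The problem.** Client $m$ has weight $w_m$, arrival rate $\lambda_m$, gradient noise $\sigma_m$ and gradient drift bound $\gamma_m$. The server reports a causal trajectory and pays its time-averaged suboptimality for the current weighted objective.

**What was known.** Dorn et al. (2026, Theorem 4.1 and Corollary 4.2) give each client its own window and attain the leading term
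$$D\mathcal H_\gamma=D\Big(\sum_m w_m^{3/2}\sigma_m\sqrt{\gamma_m/\lambda_m}\Big)^{2/3}=D\mathcal H(\infty).$$
Their Corollary 5.1 bounds the minimax risk on a segment from below by a multiple of $D\mathcal H(0)\ge D\mathcal H_\gamma/J^{1/6}$, where $J$ counts the occupied scales. They leave this gap open, as well as the sharpness of their sample-count remainder.

**Contributions.**

1. **A smaller tracking guarantee.** A new memory filter replaces $\mathcal H(\infty)$ by $\mathcal H(\omega d)$, with $\omega$ logarithmic in the smoothness. It needs no further assumptions or communication rounds (Theorem 4.1).
2. **The minimax rate in fixed dimension.** A second estimator attains $\sqrt d\,D\mathcal H(0)$ for every $L$ (Theorem 4.2). This closes the gap on the segment, where the question was posed.
3. **Lower bounds that grow with dimension.** Each dimension lets an adversary merge one more pair of neighbouring scales (Theorem 5.1). In particular, $D\mathcal H_\gamma$ is the best dimension-free rate. The term $D\sum_mw_m\gamma_m/\lambda_m$ is also necessary.

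## 2 Related work

**Tracking under drift.** The closest work is Dorn et al. (2026). We use their model and their reset version of the accelerated method of Lan (2012), and we quote two of their lower bounds. Besbes et al. (2015), Cutler et al. (2023) and Khodadadian (2026) treat a single stream, so client clocks do not interact. Chen et al. (2019) find a dependence on dimension caused by measuring variation in an $L_p$ norm. Our drift bound is uniform over the domain.

**Bias reduction.** Combining two windows is the generalized jackknife of Schucany and Sommers (1977). Our filter combines Tukey's (1977) twicing with a one-sided Calderón-type reproducing formula (cf. Rychkov, 1999). Keeping a separate history for each grid point resembles calibeating (Foster and Hart, 2023). The new steps are the choice of windows from the pattern of visits and the entropy argument that analyses it.

**Uniform estimation and lower bounds.** Theorem 4.2 chains robust mean estimates, as in Bartl and Mendelson (2025). Its bias analysis uses the square-function argument of Chang, Wilson and Wolff (1985). Placing exponentially many local perturbations in a ball is familiar from Feldman (2016).

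## 3 Setting

**Objective.** The weights $w_m>0$ sum to one. The set $\mathcal X\subset\mathbb R^d$ is compact and convex with diameter $D>0$, and $x_\circ\in\mathcal X$ is fixed. The target is
$$F^t=\sum_{m=1}^Mw_mf_m^t,\qquad f_m^t(x)=\mathbb E_{\xi\sim\mathcal D_m^t}\ell(x;\xi).$$
The loss is known and has a jointly measurable gradient. The laws are unknown and fixed in advance. Every $F^t$ is convex and $L$-smooth, with $\|\nabla F^t\|\le G$ on $\mathcal X$.

**Samples and drift.** Arrival times are fixed and regular: client $m$ receives between $\lambda_m(t-s)/2$ and $2\lambda_m(t-s)$ samples in $(s,t]$ whenever $t-s\ge2/\lambda_m$. Samples are independent, and one arriving at time $s$ has law $\mathcal D_m^s$. For known $\sigma_m>0$ and $\gamma_m\ge0$, and every $x\in\mathcal X$,
$$\mathbb E\nabla\ell(x;\xi)=\nabla f_m^s(x),\qquad \operatorname{Var}\nabla\ell(x;\xi)\le\sigma_m^2,\qquad\|\nabla f_m^t(x)-\nabla f_m^s(x)\|\le\gamma_m|t-s|.$$
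For vectors, Var and Cov denote traces. We assume that some $\gamma_m$ is positive.

**Communication and loss.** A synchronization takes time $\tau\ge0$. Message sizes, storage and computation are unrestricted. The loss is
$$\mathrm{AvgErr}_T=\frac1T\int_0^T\mathbb E\big[F^t(x_t)-\min_{\mathcal X}F^t\big]dt.$$
The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide universal constants.

**A family of statistical-drift quantities.** Put
$$a_m=w_m\gamma_m,\quad b_m=\frac{w_m^2\sigma_m^2}{\lambda_m},\quad\bar\gamma=\sum_ma_m,\quad\Xi^2=\sum_mb_m,\quad\mathcal A=\sum_m\frac{a_m}{\lambda_m}.$$
A client with $\gamma_m>0$ has scale $q_m=\sqrt{b_m/a_m}$. For $j\in\mathbb Z$ and $I\subset\mathbb Z$, let
$$\mathcal J_j=\{m:2^j\le q_m<2^{j+1}\},\qquad S_j=\sum_{m\in\mathcal J_j}\sqrt{a_mb_m},\qquad S(I)=\sum_{j\in I}S_j.$$

**Definition 3.1 (Merged scales).** For an integer $W\ge0$,
$$\mathcal H(W)^2=\max_{\mathcal P}\sum_{I\in\mathcal P}S(I)^{4/3},$$
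where $\mathcal P$ ranges over the partitions of $\mathbb Z$ into intervals with $\sum_{I\in\mathcal P}(|I|-1)\le W$.

The function $\mathcal H$ increases from $(\sum_jS_j^{4/3})^{1/2}$ to $\mathcal H_\gamma=(\sum_jS_j)^{2/3}$. It equals $\mathcal H_\gamma$ once $W\ge1+\log_2(q_{\max}/q_{\min})$.

## 4 Signed memories under known drift bounds

### 4.1 Substreams, windows, and the visit filter

Define smoothed masses and base lengths by
$$u_j=\sum_{i\in\mathbb Z}4^{-|i|}S_{j+i}>0,\qquad h_j=2^ju_j^{-1/3}.$$
Write $h(m)=h_j$ for $m\in\mathcal J_j$, and $h(m)=\infty$ if $\gamma_m=0$.

Let $\mathcal Y_0=\{x_\circ\}$. For $\omega\ge1$, let $\mathcal Y_\omega$ be a maximal $2^{-\omega}D$-separated subset of $\mathcal X$. Each $\mathcal Y_\omega$ is a $2^{-\omega}D$-net, and a volume comparison gives $|\mathcal Y_\omega|\le8^{\omega d}$. The upper bounds use $d$ only through this inequality, so they hold with the affine dimension of $\mathcal X$.

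**Windows.** Fix $K\ge1$ and let $\phi_m=2K/\lambda_m$. Each cell $((i-1)\phi_m,i\phi_m]$ contains at least $K$ arrivals of client $m$. *Substream $k$* consists of the $k$th arrival $\xi_{m,i}$ in each cell.

Given a substream and a point $y$, let $X_m$ be the piecewise linear function on $[2\phi_m,\infty)$ with $X_m((i+1)\phi_m)=w_m\nabla\ell(y;\xi_{m,i})$ for $i\ge1$. For $t\ge4\phi_m$ and $h\in(0,\infty]$, define
$$Z_m(t,h)=\text{the average of }X_m\text{ over }[t-\min\{h,t/2\},\,t].$$

**The visit filter.** Suppose that this substream is queried at $y$ at times $t_1<t_2<\cdots$, called *visits*. Count the nearby visits by
$$c_j^-(n)=\#\{i\le n:t_n-t_i<h_j\},\qquad c_j^+(n)=\#\{i\ge n:t_i-t_n<h_j\}.$$
For each level $l\ge0$ and each sign, set
$$\rho^\pm_{j,l}(n)=\sqrt{2^{-l}c_j^\pm(n)}\;\mathbf 1\{c_j^\pm(n)\le2^l\},\qquad U_l^\pm(n)=\sum_j\rho^\pm_{j,l}(n)u_j,$$
$$h^\pm_{j,l}(n)=2^{j-1}\rho^\pm_{j,l}(n)\,U_l^\pm(n)^{-1/3}.$$
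Call $m\in\mathcal J_j$ *filtered* if $h_j\ge6\phi_m$. Let $Y_l^\pm(n)$ be the sum of $Z_m(t_n,h^\pm_{j,l}(n))$ over the filtered clients of all bins $j$ with $\rho^\pm_{j,l}(n)>0$.

Sequences are zero for $n\le0$. Let $B$ be the backward shift in $n$, and put
$$P_l=2^{-l}\sum_{i=0}^{2^l-1}B^i,\qquad\Psi_l=\tfrac12P_l(2-P_l-P_{l+1}).$$
The estimate of $\nabla F^{t_n}(y)$ is
$$g(n)=\sum_{l\ge0}\Psi_l\big(Y_l^--B^{2^l}Y_l^+\big)(n)+\sum_{m\text{ not filtered}}Z_m(t_n,h(m)).\tag{1}$$
The series converges because the kernel of $\Psi_l$ is bounded by $2^{1-l}$ and only finitely many samples are involved. The estimate is causal, since $t_1,\dots,t_n$ determine $\rho^+_{j,l}(n-2^l)$. Each client can compute its own share of (1).

**Algorithm 1 (Reset solves with visit filters).** The inputs are $K$, $\omega$, a stepsize $\eta$, and a stride $\Delta>0$ with $\Delta\ge K\tau$. Let $s_0=\max\{\Delta,8K/\lambda_{\min}\}$. At each time $s_r=s_0+r\Delta$:

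1. Set $x^0=v^0=x_\circ$.
2. For $k=1,\dots,K$, with $\theta_k=2/(k+1)$:
   - Set $y^k=(1-\theta_k)x^{k-1}+\theta_kv^{k-1}$ and round it to the nearest $\tilde y^k\in\mathcal Y_\omega$, breaking ties in a fixed order.
   - Record a visit to $\tilde y^k$ at time $s_r$ for substream $k$, and compute $g^k$ by (1).
   - Set $v^k=\Pi_{\mathcal X}(v^{k-1}-k\eta g^k)$ and $x^k=(1-\theta_k)x^{k-1}+\theta_kv^k$.
3. Report $x^K$ on $[s_r+K\tau,s_{r+1}+K\tau)$.

Until the first solve ends, the report is $x_\circ$.

### 4.2 Tracking guarantees

**Theorem 4.1 (Dimension-sensitive tracking).** Let $\omega\ge0$ and $K\ge1$ be integers and let $T\ge s_0$. Run Algorithm 1 with
$$\eta=\min\Big\{\frac1{4L},\frac D{K^2E}\Big\},\qquad E=\mathcal H(\omega d)+K\mathcal A+\bar\gamma\Delta+\Xi\sqrt{\frac{\log(eT/s_0)}T}.$$
Then
$$\mathrm{AvgErr}_T\lesssim D\Big(\mathcal H(\omega d)+2^{-\omega}LD+\frac{LD}{K^2}+K\mathcal A+\bar\gamma\Delta\Big)+\mathcal T_T,$$
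where $\mathcal T_T=D\Xi\sqrt{\log(eT/s_0)/T}+GDs_0/T$.

With $\omega=\lceil2\log_2K\rceil$, the nontransient remainders are those of Dorn et al. (2026, Corollary 4.2) up to constants, and $\mathcal H(\omega d)\le\mathcal H_\gamma$ replaces their leading term.

The proof is in Appendix B. Under the filter, the errors of a range of scales add coherently only if the number of visits fails to double across that range. With $N$ query points, the long ranges of this kind have total length $O(\log 2N)$ on average.

**Theorem 4.2 (Tracking for arbitrary smoothness).** There is a procedure, based on uploading raw samples, such that for every $T>0$,
$$\mathrm{AvgErr}_T\lesssim D\Big(\sqrt d\,\mathcal H(0)+\Xi\sqrt{\frac dT}+d\mathcal A+\bar\gamma\tau+\frac{G(d/\lambda_{\min}+\tau)}T\Big).$$

Appendix C gives the procedure and the proof.

## 5 Is the dependence on dimension necessary?

**The comparison class.** Let $\mathcal X$ be the centred ball of diameter $D$ in $\mathbb R^d$. Let $\mathcal R_T^\star$ be the infimum, over randomized causal rules, of the supremum of $\mathrm{AvgErr}_T$ over the instances of Section 3. A rule knows the loss and the parameters and receives each sample on arrival. For $d=1$ this is the segment problem of Dorn et al. (2026).

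**The construction.** We prepare many separated regions. In each one, clients of several scales gradually build up a perturbation with a common hidden sign. The drift budget of the faster clients pays for moving the minimizer to a region just as all its perturbations peak. A group spanning $k+1$ scales needs $2^{O(k)}$ regions, and these fit in $k$ dimensions.

Write
$$\mathcal E=\min\{\mathcal H(d),\ \mathcal H(0)+LD\},\qquad\kappa=LD/\mathcal E.$$

**Theorem 5.1 (One merger per dimension).** If $T\ge2/\lambda_{\min}$ and $G\ge\max\{\sum_jS_j^{2/3},\mathcal A,\Xi/\sqrt T\}$, then
$$\mathcal R_T^\star\gtrsim D\big(\mathcal E+\mathcal A+\Xi/\sqrt T\big).$$

**Corollary 5.2 (Minimax rates).** Assume the hypotheses of Theorem 5.1.

(a) If $T\ge G/(\lambda_{\min}\mathcal H(0))$, then $\mathcal R_T^\star$ is within factors depending only on $d$ of
$$D\big(\mathcal H(0)+\mathcal A+\Xi/\sqrt T\big).$$

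(b) Let $K=\lceil\sqrt\kappa\rceil$ and $s_0=8K/\lambda_{\min}$. If $K\mathcal A\le\mathcal E$, $T\ge s_0$ and $\mathcal T_T\le D\mathcal E$, then
$$D\mathcal E\lesssim\mathcal R_T^\star\lesssim D\mathcal E\log^{2/3}(2+\kappa).$$

(c) Under the conditions of (b), if $d\ge1+\log_2(q_{\max}/q_{\min})$ and $LD\ge\mathcal H_\gamma$, then $\mathcal R_T^\star\asymp D\mathcal H_\gamma$.

Both statements are proved in Appendix D.

**An explicit family.** Take $J$ clients with
$$q_m=4^{m-1},\quad w_m=1/J,\quad\gamma_m=\lambda_m=J/q_m,\quad\sigma_m^2=J^3.$$
Let $D=1$, $G=J$, and let $T$ be large. Then $\mathcal A=1$, and the bins $0,2,\dots,2J-2$ each have mass one. Hence $\mathcal H(W)\asymp\sqrt J+\min\{W,J\}^{2/3}$.

The earlier bounds have orders $\sqrt J$ and $J^{2/3}$. Part (a) gives $\mathcal R_T^\star\asymp\sqrt J$ on the segment for every $L$. For $L=\mathcal H(d)$, part (b) gives
$$\mathcal R_T^\star\asymp\sqrt J+\min\{d,J\}^{2/3}\qquad\text{for all }d\text{ and }J.$$
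Appendix F of Dorn et al. uses the same $a_m$ and $b_m$ with arrival rates for which $\mathcal A=J^{2/3}/100$. There the sampling term alone forces a risk of order $J^{2/3}$.

## 6 Conclusion and limitations

The two earlier bounds are the endpoints of one family of rates. The lower one is sharp in fixed dimension and the upper one in high dimension.

Several limitations remain. When $d$ is intermediate and $\kappa$ is large, our leading terms can still differ by a factor of order $\min\{\sqrt d,\log^{2/3}(2+\kappa)\}$. We do not show that the factor $K$ in $K\mathcal A$ is necessary, and the transient of Theorem 4.1 has a logarithm that the earlier bound avoids. The gains concern time averages only. Both procedures need the drift bounds, may store the whole history, and use nets of size exponential in $d$.

## References

- D. Bartl and S. Mendelson. Uniform mean estimation via generic chaining. arXiv:2502.15116, 2025.
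- O. Besbes, Y. Gur and A. Zeevi. Non-stationary stochastic optimization. *Operations Research* 63, 2015.
- S.-Y. A. Chang, J. M. Wilson and T. H. Wolff. Some weighted norm inequalities concerning the Schrödinger operators. *Comment. Math. Helv.* 60, 1985.
- X. Chen, Y. Wang and Y.-X. Wang. Nonstationary stochastic optimization under $L_{p,q}$-variation measures. *Operations Research* 67, 2019.
- J. Cutler, D. Drusvyatskiy and Z. Harchaoui. Stochastic optimization under distributional drift. *JMLR* 24, 2023.
- Y. Dorn, D. Vishovan, K. Novoselov, I. Kuruzov, D. Dvinskikh and A. Gasnikov. Beyond aggregate drift: optimal client-specific windows in federated learning. arXiv:2610.15543, 2026.
- V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*, 2016.
- D. P. Foster and S. Hart. "Calibeating": beating forecasters at their own game. *Theoretical Economics* 18, 2023.
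- S. Khodadadian. Stochastic tracking of drifting affine fixed points. arXiv:2610.25699, 2026.
- G. Lan. An optimal method for stochastic composite optimization. *Math. Programming* 133, 2012.
- V. S. Rychkov. On restrictions and extensions of the Besov and Triebel–Lizorkin spaces with respect to Lipschitz domains. *J. London Math. Soc.* 60, 1999.
- W. R. Schucany and J. P. Sommers. Improvement of kernel type density estimators. *JASA* 72, 1977.
- J. W. Tukey. *Exploratory Data Analysis*. Addison-Wesley, 1977.

## A Supporting statements

**Lemma A.1 (Packing intervals).** Any finite family of disjoint intervals with $|I|\le W+1$ satisfies
$$\sum_IS(I)^{4/3}\le\Big(1+\frac{2\sum_I|I|}{W+1}\Big)\mathcal H(W)^2.\tag{2}$$
Moreover, $\mathcal H(V)\le3\big(\frac{V+1}{W+1}\big)^{2/3}\mathcal H(W)$ for $V\ge W$.

*Proof.* Put the intervals one by one into packs of total length at most $W+1$, opening a new pack when the next interval does not fit. Each pack contributes at most $\mathcal H(W)^2$. Two consecutive packs have total length above $W+1$. This proves (2).

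Let $k=(V+1)/(W+1)$. The nonsingleton intervals of an optimal partition for $\mathcal H(V)$ have total length at most $2V$. Cut each into at most $2k$ pieces of length at most $W+1$. Hölder's inequality and (2) give
$$\mathcal H(V)^2\le\mathcal H(0)^2+(2k)^{1/3}(1+4k)\mathcal H(W)^2\le9k^{4/3}\mathcal H(W)^2.\qquad\square$$

Define $u(I)$ and $\mathcal H_u$ by replacing $S$ with $u$. Lemma A.1 also applies to them.

**Lemma A.2 (Smoothed masses).** We have $\mathcal H_u(W)\lesssim\mathcal H(W)$ and $h_{j+1}\ge2^{1/3}h_j$. Also,
$$\sum_{m\in\mathcal J_j}a_m\le2^{-j}u_j=\frac{u_j^{2/3}}{h_j},\qquad\sum_{m\in\mathcal J_j}b_m\le2^{j+1}u_j=2u_j^{4/3}h_j,\tag{3}$$
$$\sum_{j:h_j<\Delta}u_j^{2/3}\lesssim\bar\gamma\Delta,\qquad\sum_{j:h_j>T}u_j^{2/3}\lesssim\frac{\Xi}{\sqrt T}.\tag{4}$$

*Proof.* Shifts of admissible partitions are admissible. Minkowski's inequality therefore gives $\mathcal H_u(W)^{3/2}\le\frac53\mathcal H(W)^{3/2}$. The growth of $h_j$ follows from $u_{j+1}\le4u_j$. The identities $a_m=\sqrt{a_mb_m}/q_m$ and $b_m=\sqrt{a_mb_m}\,q_m$ give (3).

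Next, $\sum_j2^{\pm j}u_j\le3\sum_j2^{\pm j}S_j$. Hence $\sum_ju_j^{2/3}/h_j\le6\bar\gamma$ and $u_j^{4/3}h_j\le3\Xi^2$. These bounds and the geometric growth of $h_j$ give (4). $\square$

**Lemma A.3 (Windows).** Fix $y$ and a substream, and let $\mu_m=\mathbb EX_m$. Then $\mu_m$ is $2a_m$-Lipschitz, and $Z_m(t,h)$ uses only samples from $(t-h-3\phi_m,t]$. For $t,t'\ge4\phi_m$,
$$\|\mu_m(t)-w_m\nabla f_m^t(y)\|\le3a_m\phi_m,\qquad\|\mathbb EZ_m(t,h)-\mu_m(t)\|\le a_m\min\{h,t/2\},$$
$$0\le\operatorname{Cov}\big(Z_m(t,h),Z_m(t',h')\big)\le2Kb_m(1/h+2/t).$$

*Proof.* Consecutive samples are less than $2\phi_m$ apart, and $X_m(t)$ uses samples from $(t-3\phi_m,t]$. With the drift bound, this proves every claim except the last.

Each $Z_m(t,h)$ is a convex combination of independent vectors of variance at most $w_m^2\sigma_m^2$. Each interpolation hat function has integral at most $\phi_m$, so the coefficients are at most $\phi_m/\min\{h,t/2\}$. Since $w_m^2\sigma_m^2\phi_m=2Kb_m$, the covariance bound follows. $\square$

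## B Proofs for the visit filter

### B.1 The error at one query point

Fix deterministic visits $t_1<\dots<t_{n_0}$ in $[s_0,T]$. For $i\ge0$, set
$$I_i^\pm(n)=\{j:\lceil\log_2c_j^\pm(n)\rceil=i\},\qquad\Phi^\pm(n)=\sum_iu(I_i^\pm(n))^{4/3}.$$
The counts increase with $j$, so for each sign the nonempty sets $I_i^\pm(n)$ partition $\mathbb Z$ into intervals. In particular, $\Phi^\pm(n)\ge\sum_ju_j^{4/3}$.

**Lemma B.1.** The estimate (1) satisfies
$$\sum_{n=1}^{n_0}\Big(\|\mathbb Eg(n)-\nabla F^{t_n}(y)\|^2+\frac{\operatorname{Var}g(n)}K\Big)\lesssim\sum_{n=1}^{n_0}\Big(\Phi^-(n)+\Phi^+(n)+(K\mathcal A)^2+\frac{\Xi^2}{t_n}\Big).$$

*Proof.* Replacing every $w_m\nabla f_m^t(y)$ by $\mu_m(t)$ costs a bias $O(K\mathcal A)$. By Lemma A.3 and (3), the unfiltered clients have total bias $O(K\mathcal A)$ and variance $O(K\sum_ju_j^{4/3}+K\Xi^2/t_n)$. It remains to compare the series in (1) with
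$$\mu(n)=\sum_{m\text{ filtered}}\mu_m(t_n).$$

*Step 1: reproduction and almost orthogonality.* Since $P_l-P_{l+1}=\frac12P_l(1-B^{2^l})$,
$$\Psi_l(1-B^{2^l})=(1-P_{l+1})^2-(1-P_l)^2.$$
We have $P_0=1$, and $P_l\mu(n)$ and $P_l^2\mu(n)$ tend to zero for fixed $n$. Telescoping gives $\mu=\sum_l\Psi_l(1-B^{2^l})\mu$. The error is therefore $\sum_l\Psi_le_l$, where
$$e_l=(Y_l^--\mu)-B^{2^l}(Y_l^+-\mu).$$
Set $e_l(n)=0$ for $n>n_0$. By causality this changes nothing up to $n_0$.

Let a hat denote the Fourier transform on $[-\pi,\pi]$. The bounds $|1-\widehat P_l(\theta)|\le2^l|\theta|$ and $|\widehat P_l(\theta)|\le\min\{1,\pi/(2^l|\theta|)\}$ give
$$|\widehat\Psi_l(\theta)|\lesssim\min\{2^l|\theta|,(2^l|\theta|)^{-1}\}.$$
Thus $\sum_l|\widehat\Psi_l|^{1/2}\lesssim1$ and $\int|\widehat\Psi_l|^{3/2}\lesssim2^{-l}$. For any finitely supported sequences $z_l$, Plancherel and Cauchy–Schwarz give
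$$\sum_n\Big\|\sum_l\Psi_lz_l(n)\Big\|^2\lesssim\sum_l\int|\widehat\Psi_l|^{3/2}\|\widehat z_l\|^2d\theta.\tag{5}$$
We apply this to finitely many levels and pass to the limit by Fatou's lemma.

*Step 2: bias.* Since $U_l^\pm\ge\rho^\pm_{j,l}u_j$, every window satisfies $h^\pm_{j,l}\le h_j/2$. By Lemma A.3 and (3), the windows in $Y_l^\pm(n)$ have total bias at most
$$\sum_j2^{-j}u_jh^\pm_{j,l}(n)=\tfrac12U_l^\pm(n)^{2/3}.$$

If $n\le2^l$, every bin appears in $Y_l^-(n)$, and $e_l(n)$ has no other bias. If $n>2^l$, put $\Gamma_l(n)=t_n-t_{n-2^l}$. Then
$$c_j^-(n)\le2^l\iff h_j\le\Gamma_l(n)\iff c_j^+(n-2^l)\le2^l.$$
So $Y_l^-(n)$ and $Y_l^+(n-2^l)$ omit the same bins. With $\Gamma=\Gamma_l(n)$, the squared contribution of these bins to $e_l(n)$ is at most
$$\Big(2\sum_{j:h_j>\Gamma}u_j^{2/3}\frac{\Gamma}{h_j}\Big)^2\lesssim\sum_{j:h_j>\Gamma}u_j^{4/3}\frac{\Gamma}{h_j},\tag{6}$$
by Cauchy–Schwarz and the geometric growth of $h_j$.

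For any $h>0$, at most $6n_0$ pairs $(l,n)$ satisfy $h\le\Gamma_l(n)<2h$. To see this, cut time into half-open cells of length $h$. Fix a cell, and let $c$ count the visits in it and in the two preceding cells. If such a pair has $t_n$ in this cell, then $2^l\le c$, and $n$ is among the first $2^l$ visits of the cell. This allows at most $2c$ pairs. Summing over cells proves the claim.

Apply the claim with $h=2^{-i}h_j$ for $i\ge1$. The sum of (6) over $(l,n)$ is then $O(n_0\sum_ju_j^{4/3})$. By (5) with $z_l=\mathbb Ee_l$, the total squared bias is
$$\lesssim\sum_{\pm}\sum_{n,l}U_l^\pm(n)^{4/3}+n_0\sum_ju_j^{4/3}.$$

*Step 3: variance.* For a filtered client $m\in\mathcal J_j$, its term in $Y_l^\pm(n)$ uses only samples from $(t_n-h_j,t_n]$. Its terms at two visits are therefore independent unless the visits are less than $h_j$ apart. Charge each dependent pair to the later visit for $Y_l^-$, and to the earlier visit for $Y_l^+$. Visit $n$ receives at most $c_j^\pm(n)$ charges.

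Clients are independent, and $c_j^\pm=2^l(\rho^\pm_{j,l})^2$ whenever bin $j$ appears. Lemma A.3 and (3) give
$$\begin{aligned}\sum_{n,n'}\operatorname{Cov}\big(Y_l^\pm(n),Y_l^\pm(n')\big)&\lesssim K\sum_n\sum_{j:\rho^\pm_{j,l}(n)>0}c_j^\pm(n)\sum_{m\in\mathcal J_j}b_m\Big(\frac1{h^\pm_{j,l}(n)}+\frac1{t_n}\Big)\\&\lesssim K2^l\sum_n\Big(U_l^\pm(n)^{4/3}+\frac1{t_n}\sum_j\rho^\pm_{j,l}(n)^2\sum_{m\in\mathcal J_j}b_m\Big).\end{aligned}$$
All these covariances are nonnegative. For $z_l=e_l-\mathbb Ee_l$, the quantity $\mathbb E\|\widehat z_l(\theta)\|^2$ is thus at most twice the sum of the left side over both signs.

Now use (5), $\int|\widehat\Psi_l|^{3/2}\lesssim2^{-l}$ and $\sum_l(\rho^\pm_{j,l})^2\le2$. The total variance is
$$\lesssim K\sum_\pm\sum_{n,l}U_l^\pm(n)^{4/3}+K\sum_n\Xi^2/t_n.$$

*Step 4: summing the levels.* We have $U_l^\pm(n)\le\sum_{i\le l}2^{(i-l)/2}u(I_i^\pm(n))$. Young's convolution inequality gives $\sum_lU_l^\pm(n)^{4/3}\lesssim\Phi^\pm(n)$. $\square$

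### B.2 An entropy bound for the visits

**Lemma B.2.** Assign the times $s_r\le T$ arbitrarily to $N$ points, and let $V=6\lceil\log_24N\rceil$. For either sign,
$$\frac\Delta T\sum_{\text{points}}\sum_n\Phi^\pm(n)\lesssim\mathcal H(V)^2+(\bar\gamma\Delta)^2+\frac{\Xi^2}T.$$

*Proof.* By time reversal it suffices to treat $\Phi^-$. There are at most $R=T/\Delta$ visits in total. Let $\mathcal Z=\{j:\Delta\le h_j\le T\}$, and call the intervals $I_i^-(n)\cap\mathcal Z$ the *runs* of visit $n$. By (4),
$$\Phi^-(n)\lesssim\sum_{\text{runs }I}u(I)^{4/3}+(\bar\gamma\Delta)^2+\Xi^2/T.$$
By Hölder's inequality, runs of length at most 13 contribute $O(\mathcal H(0)^2)$ per visit.

*Step 1: runs of length between 14 and $V$.* Fix a point with $n_0\ge1$ visits. For this step, extend them periodically by $t_{n+n_0}=t_n+2T$. This leaves $c_j^-$ unchanged for $j\in\mathcal Z$, and it defines $\Gamma_i(n)=t_n-t_{n-2^i}$ for all $n$ and $i\ge0$.

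Put $\Gamma_{-1}=\Delta$. Every $j$ in run $i$ satisfies $\Gamma_{i-1}(n)\le h_j\le\Gamma_i(n)$. That run therefore has length at most $1+3\log_2(\Gamma_i(n)/\Gamma_{i-1}(n))$.

Define
$$\chi_0(n)=\log_2\frac{\Gamma_0(n)}\Delta,\qquad\chi_i(n)=\log_2\frac{\Gamma_i(n)}{2\sqrt{\Gamma_{i-1}(n)\,\Gamma_{i-1}(n-2^{i-1})}}\quad(i\ge1).$$
The two spans under the root add up to $\Gamma_i(n)$. Hence $\chi_i\ge0$ and $\log_2(\Gamma_i/\Gamma_{i-1})\le2\chi_i+2$. Run $i$ has length at most $7+6\chi_i(n)$. If its length is at least 14, it is at most $12\chi_i(n)$.

Sums over one period telescope, and $\sum_{n=1}^{n_0}\Gamma_l(n)=2^{l+1}T$. By Jensen's inequality, for every $l$,
$$\sum_{n=1}^{n_0}\sum_{i\le l}\chi_i(n)=\sum_{n=1}^{n_0}\log_2\frac{\Gamma_l(n)}{2^l\Delta}\le n_0\log_2\frac{2R}{n_0}.$$
If there are $R'\le R$ visits in all, concavity bounds the sum over points by $R'\log_2(2RN/R')\le R\log_24N$. The runs of length at least 14 thus have total length at most $2RV$.

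Apply (2) at each visit with $W=V$. The runs of length between 14 and $V$ contribute at most $5R\,\mathcal H_u(V)^2$ in total.

*Step 2: runs longer than $V$.* Suppose that $I=[j,j']$ is a run of visit $n$. Then
$$c_{j'}^-(n)\le2c_j^-(n)\le4h_j/\Delta.$$
Cover $(0,T]$ by at most $2T/h_{j'}$ half-open cells of length $h_{j'}$. Visit $n$ is among the first $4h_j/\Delta$ visits to its point in its cell. So $I$ is a run of at most
$$8NR\,h_j/h_{j'}\le8NR\,2^{-(|I|-1)/3}$$
visits.

Each $j$ lies in $k$ intervals of length $k$. By Hölder's inequality, the runs longer than $V$ contribute at most
$$8NR\sum_{k>V}k^{4/3}2^{-(k-1)/3}\sum_ju_j^{4/3}\lesssim R\,\mathcal H(0)^2,$$
because $N2^{-(k-1)/6}\le1$ for $k>V$. $\square$

### B.3 Proof of Theorem 4.1

*Step 1: the filtration.* Let $\mathcal F_k$ be generated by all samples of substreams $1,\dots,k$. Every solve restarts from $x_\circ$. By induction on $k$, the points $v^{k-1}$, $y^k$ and $\tilde y^k$ of all solves are $\mathcal F_{k-1}$-measurable. Given $\mathcal F_{k-1}$, the entire visit pattern of substream $k$ is therefore fixed, while its samples remain independent with their original laws.

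In solve $r$, write $g^k=\nabla F^{s_r}(y^k)+\delta_{r,k}+\varepsilon_{r,k}$, where $\varepsilon_{r,k}=g^k-\mathbb E[g^k\mid\mathcal F_{k-1}]$. Rounding contributes at most $2^{-\omega}LD$ to $\|\delta_{r,k}\|$.

Apply Lemmas B.1 and B.2 conditionally, with $N=8^{\omega d}$. Lemma A.1 gives $\mathcal H(V)\lesssim\mathcal H(\omega d)$. With all sums taken over $s_r\le T$, we also have $\Delta\sum_r1/s_r\le\log(eT/s_0)$. Hence, for each $k$,
$$\frac\Delta T\sum_r\mathbb E\|\delta_{r,k}\|\lesssim E+2^{-\omega}LD,\qquad\frac\Delta T\sum_r\mathbb E\|\varepsilon_{r,k}\|^2\lesssim KE^2.\tag{7}$$

*Step 2: one solve.* We repeat the potential argument of Lan (2012) and Dorn et al. (2026, Lemma C.1), keeping the bias random. Suppress $r$, let $x^\star$ minimize $F=F^{s_r}$, and put $\mathcal G_k=F(x^k)-F(x^\star)$. Smoothness and convexity give
$$\mathcal G_k\le(1-\theta_k)\mathcal G_{k-1}+\theta_k\langle\nabla F(y^k),v^k-x^\star\rangle+\tfrac12L\theta_k^2\|v^k-v^{k-1}\|^2.$$
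The projection step gives
$$2k\eta\langle g^k,v^k-x^\star\rangle\le\|v^{k-1}-x^\star\|^2-\|v^k-x^\star\|^2-\|v^k-v^{k-1}\|^2.$$
Use $L\theta_kk\eta\le\frac12$ and $-\langle\varepsilon_k,v^k-v^{k-1}\rangle\le k\eta\|\varepsilon_k\|^2+\|v^k-v^{k-1}\|^2/(4k\eta)$. Since $\langle\varepsilon_k,v^{k-1}-x^\star\rangle$ has mean zero,
$$\mathbb E\mathcal G_k\le(1-\theta_k)\mathbb E\mathcal G_{k-1}+\theta_k\mathbb E\Big[\frac{\|v^{k-1}-x^\star\|^2-\|v^k-x^\star\|^2}{2k\eta}+k\eta\|\varepsilon_k\|^2+D\|\delta_k\|\Big].$$
Multiplying by $k(k+1)/2$ and summing yields
$$\mathbb E\mathcal G_K\le\frac2{K(K+1)}\Big(\frac{D^2}{2\eta}+\sum_k\mathbb E\big[\eta k^2\|\varepsilon_k\|^2+kD\|\delta_k\|\big]\Big).$$

*Step 3: time averaging.* Sum over solves with weight $\Delta/T$. By (7), the result is
$$\lesssim\frac{D^2}{\eta K^2}+\eta K^2E^2+DE+2^{-\omega}LD^2\lesssim\frac{LD^2}{K^2}+DE+2^{-\omega}LD^2.$$
The gap of a fixed point changes at speed at most $D\bar\gamma$, and each report is used within $2\Delta$ of its solve time. This adds $2D\bar\gamma\Delta$. The initial report adds at most $2GDs_0/T$. $\square$

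## C Proof of Theorem 4.2

**The procedure.** Choose $\bar\omega\ge1$ with $2^{-\bar\omega}G\le\mathcal H(0)$. For $1\le\omega\le\bar\omega$, join each $y\in\mathcal Y_\omega$ to a parent $y'\in\mathcal Y_{\omega-1}$ within distance $D_\omega=2^{1-\omega}D$.

At level $\omega$, use $K=2\omega d+1$ substreams. For $t\ge8K/\lambda_{\min}$, each substream estimates $\nabla F^t$ at every point by
$$\sum_m\big[2Z_m(t,h(m))-Z_m(t,2h(m))\big].$$
Integrate this vector field along the edge from $y'$ to $y$. The median of the $K$ integrals estimates $F^t(y)-F^t(y')$. For smaller $t$, use the estimate zero.

Summing along edges estimates $F^t(y)-F^t(x_\circ)$ on $\mathcal Y_{\bar\omega}$. Select a minimizer of this estimate. Its gap is at most
$$D\mathcal H(0)+2\sum_\omega D_\omega\,\mathrm{err}_\omega(t),\tag{8}$$
where $\mathrm{err}_\omega(t)$ is the largest edge error at level $\omega$, divided by $D_\omega$.

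Fix a level. Let $\mathsf L$ denote an edge integral divided by $D_\omega$. By Jensen's inequality, $\mathsf L$ preserves bounds on norms and variances that hold at every point.

*Step 1: bias.* Fix an edge and a substream. Extend each $\mu_m$ as a constant to the left of $2\phi_m$, and let $\bar\mu_j=\mathsf L\sum_{m\in\mathcal J_j}\mu_m$. This function is $2u_j^{2/3}/h_j$-Lipschitz and constant on $(-\infty,0]$. Put
$$\nu_j=2\,\mathrm{Unif}[0,h_j]-\mathrm{Unif}[0,2h_j]-\delta_0,\qquad\beta_j=\nu_j*\bar\mu_j.$$

For $t\ge4h_j$, the window bias of bin $j$ is exactly $\beta_j(t)$. For $t<4h_j$, both quantities are $O(u_j^{2/3}t/h_j)$, and these terms sum over such $j$ to $O(\mathcal H(0))$. The total normalized bias is therefore
$$\sum_j\beta_j(t)+O(\mathcal H(0)+K\mathcal A).$$

The measure $\nu_j$ has total variation at most 4, zero mass and zero first moment. Thus $\beta_j(0)=0$, and $\beta_j$ is $O(u_j^{2/3}/h_j)$-Lipschitz. Convolving $\nu_j$ with a primitive of $\bar\mu_j$ gives a primitive of $\beta_j$. By Taylor's formula, this primitive is bounded by $O(u_j^{2/3}h_j)$.

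Let $t$ be uniform on $[0,T]$. Let $\mathsf E_i$ average over dyadic cells of length $T_i=2^{-i}T$, and set $\mathsf E_{-1}=0$. The preceding bounds give
$$\|(\mathsf E_i-\mathsf E_{i-1})\beta_j\|_\infty\lesssim u_j^{2/3}\min\{T_i/h_j,\ h_j/T_i\}\qquad(i\ge0).$$
The matrix of these minima has bounded row and column sums. Schur's test yields
$$\sum_{i\ge0}\Big\|(\mathsf E_i-\mathsf E_{i-1})\sum_j\beta_j\Big\|_\infty^2\lesssim\mathcal H(0)^2.$$
So $\sum_j\beta_j(t)$ has mean $O(\mathcal H(0))$. By the Azuma–Hoeffding inequality it has sub-Gaussian tails at scale $O(\mathcal H(0))$. The maximum of its absolute value over the at most $K8^{\omega d}$ edges and substreams therefore has time average $O(\sqrt{\omega d}\,\mathcal H(0))$.

*Step 2: noise.* By Lemma A.3 and (3), each normalized estimate has variance at most $v_t$, where $v_t\asymp K(\mathcal H(0)^2+\Xi^2/t)$. The substreams are independent. For $x\ge1$, Chebyshev's inequality shows that more than half of an edge's noises exceed $x\sqrt{v_t}$ in absolute value with probability at most $(2/x)^K$.

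There are at most $8^{\omega d}\le3^K$ edges. Hence $\mathrm{err}_\omega(t)$ exceeds the largest bias by more than $x\sqrt{v_t}$ with probability at most $(6/x)^K$. Since $K\ge3$, the expected excess is at most $9\sqrt{v_t}$.

*Step 3: summing the levels.* Before time $8K/\lambda_{\min}$ we have $\mathrm{err}_\omega\le G$. Thus
$$\frac1T\int_0^T\mathbb E\,\mathrm{err}_\omega(t)\,dt\lesssim\sqrt{\omega d}\Big(\mathcal H(0)+\frac\Xi{\sqrt T}\Big)+\omega d\Big(\mathcal A+\frac G{\lambda_{\min}T}\Big).$$
Insert this in (8) and sum over $\omega$.

With consecutive uploads, the server holds at time $t$ all samples that arrived by $t-2\tau$. It reports the point selected for time $t-2\tau$, or $x_\circ$ if $t<2\tau$. This adds at most $2D\bar\gamma\tau+2GD\tau/T$. $\square$

## D Lower bounds

### D.1 Linear instances

We use two results of Dorn et al. (2026). Both are proved with the loss $\xi x_1$, so they also hold on the ball.

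- **Their Proposition E.1.** $\mathcal R_T^\star\ge\frac D4\min\big\{G,\big(\sum_m\frac{w_m^2\sigma_m^2}{8(\lambda_mT+2)}\big)^{1/2}\big\}$.
- **Their Theorem B.2, with amplitudes $\gamma_mT_j/2$.** Take disjoint client groups and lengths $T_j\le T$. Suppose that each client of group $j$ has $\lambda_mT_j\ge2$, and that $T_j^3\sum a_m^2/b_m\le1/128$, summing over the group. Put $C_j=\frac12T_j\sum a_m$, again over the group. If $\sum_jC_j\le G$, then $\mathcal R_T^\star\gtrsim D(\sum_jC_j^2)^{1/2}$.

Under the hypotheses of Theorem 5.1, the first result gives $\mathcal R_T^\star\gtrsim D\Xi/\sqrt T$.

**The sampling term.** Let $d_m(t)\le1/\lambda_m$ be the distance from $t$ to the set consisting of zero and the arrival times of client $m$. Use the loss $\xi x_1$ with the deterministic value $\xi=\pm\gamma_md_m(t)$ at time $t$, taking one sign for all clients. Both instances are admissible, and every observed sample is zero.

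At any point the two gaps add up to $D\sum_ma_md_m(t)$. The arrivals of client $m$ cut $[0,T]$ into at most $3\lambda_mT$ pieces. A piece of length $s$ contributes at least $s^2/4$ to $\int d_m$. By Cauchy–Schwarz, $d_m$ has average at least $1/(12\lambda_m)$. Hence $\mathcal R_T^\star\ge D\mathcal A/24$.

**Unmerged scales.** For $S_j>0$, take $T_j=2^j(128S_j)^{-1/3}$. If $T_j\le T$, let group $j$ consist of the clients $m\in\mathcal J_j$ with $\lambda_mT_j\ge2$. The information condition holds because $a_m^2/b_m=\sqrt{a_mb_m}/q_m^3$. Also,
$$\tfrac1{21}S_j^{2/3}-\sum_{m\in\mathcal J_j}\frac{a_m}{\lambda_m}\le C_j\le S_j^{2/3}.$$
If $T_j>T$, then $S_j^{4/3}\le2^jS_j/T\le\sum_{m\in\mathcal J_j}b_m/T$. Therefore $\mathcal H(0)\lesssim(\sum_jC_j^2)^{1/2}+\mathcal A+\Xi/\sqrt T$. The largest of the three lower bounds gives
$$\mathcal R_T^\star\gtrsim D\big(\mathcal H(0)+\mathcal A+\Xi/\sqrt T\big).\tag{9}$$

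### D.2 Proof of Theorem 5.1

**Groups and clocks.** Take an optimal partition for $\mathcal H(d)$, and keep the intervals with $|I|\ge2$ and $S(I)>0$. Write $m\in I$ when the bin of $m$ lies in $I$, and put $H_m=q_mS(I)^{-1/3}$. Then
$$\sum_{m\in I}a_mH_m=S(I)^{2/3},\qquad\sum_{m\in I}\frac{a_m^2H_m^3}{b_m}=1.\tag{10}$$

Let $H_I$ be a median of the values $H_m$ under the weights $a_mH_m$. Call $m\in I$ a *carrier* if $H_m\ge\max\{H_I,1/\lambda_m\}$. Let $C_I$ be the sum of $a_mH_m$ over the carriers. The median property gives
$$\tfrac12S(I)^{2/3}-\sum_{m\in I}\frac{a_m}{\lambda_m}\le C_I\le S(I)^{2/3}\le2H_I\sum_{m\in I}a_m.\tag{11}$$

Discard the intervals with $C_I=0$, and let $C=(\sum_IC_I^2)^{1/2}$. Then $C\le G$ and $\mathcal H(d)\le\mathcal H(0)+2C+2\mathcal A$. By (9), it suffices to prove, for $C>0$,
$$\mathcal R_T^\star\gtrsim D\min\{C,LD\}.\tag{12}$$

**Regions.** Give each $I$ its own block $x_I$ of $|I|-1$ coordinates. This uses at most $d$ coordinates. Put
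$$r_I=\frac{DC_I}{130\,C},\qquad v_I=\frac{x_I}{r_I},\qquad\alpha=\frac1{513}\min\Big\{1,\frac{LD}C\Big\}.$$
If $\|v_I\|\le65$ for every $I$ and the unused coordinates vanish, then $x\in\mathcal X$.

Let $N_I=2^{|I|+2}\le16^{|I|-1}$. By a volume comparison, the ball of radius 64 in $\mathbb R^{|I|-1}$ contains $N_I$ points $z_{I,p}$ at mutual distance at least 4. We index them modulo $N_I$.

Fix a smooth $\varphi$ with $\varphi(v)=c_0v_1$ for $\|v\|\le1$ and $\varphi(v)=0$ for $\|v\|\ge2$, such that $\|\nabla\varphi\|\le1$ and $\|\nabla^2\varphi\|_{\rm op}\le1$. Multiplying $c_0v_1$ by a fixed radial cutoff achieves this with a universal $c_0\in(0,1]$.

**Paths.** Phase $i\ge0$ of group $I$ is the interval $[iH_I,(i+1)H_I]$. The path $z_I(t)$ rests at $z_{I,i}$ during its first half and moves linearly to $z_{I,i+1}$ during its second half. Its speed is at most $256/H_I$.

Draw independent uniform signs $\varsigma_{I,i}$. For a carrier $m\in I$, define
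$$\Lambda_{m,i}(t)=\Big(1-\frac{\operatorname{dist}(t,\text{phase }i)}{H_m}\Big)_+,\qquad\psi_{m,p}=\sum_{i\equiv p\ (\mathrm{mod}\ N_I)}\varsigma_{I,i}\Lambda_{m,i}.$$
Each $\Lambda_{m,i}$ is positive on an open interval of length at most $3H_m$. Since $H_m\le2^{|I|}H_I$, this length is at most $N_IH_I$. The summands of $\psi_{m,p}$ therefore do not overlap. Thus $|\psi_{m,p}|\le1$, and $\psi_{m,p}$ is $1/H_m$-Lipschitz.

**The instance.** A sample is a list of coefficients $(\pi_I,\zeta_I,\xi_{I,p})$, and its loss is
$$\sum_Ir_I\Big[\frac{\pi_I}2\|v_I\|^2-\langle\zeta_I,v_I\rangle-\sum_p\xi_{I,p}\,\varphi(v_I-z_{I,p})\Big].$$
At time $t$, every client $m$ has $\zeta_I=\alpha C_I(\gamma_m/\bar\gamma)z_I(t)$ for every $I$. If $m$ is a carrier of $I$, then $\pi_I=\alpha\gamma_mH_m$, and the $\xi_{I,p}$ are independent with laws $\mathcal N(\alpha\gamma_mH_m\psi_{m,p}(t),\sigma_m^2)$. All other coefficients are zero.

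Up to a term independent of $x$,
$$F^t(x)=\alpha\sum_IC_Ir_I\,\mathsf f_I^t(v_I),\qquad\mathsf f_I^t(v)=\tfrac12\|v-z_I(t)\|^2-\sum_p\vartheta_{I,p}(t)\varphi(v-z_{I,p}),$$
where $\vartheta_{I,p}=C_I^{-1}\sum_{\text{carriers}}a_mH_m\psi_{m,p}\in[-1,1]$.

**Admissibility.** Fix the signs. At any point, at most one bump in each block has a nonzero gradient or Hessian.

- The gradient noise of client $m$ has variance at most $\sigma_m^2$, since $m$ is a carrier of at most one group.
- The Hessian of $\mathsf f_I^t$ has eigenvalues in $[0,2]$. So $F^t$ is convex, with smoothness at most $260\alpha C/D\le L$.
- At the feasible point with $v_I=z_I(t)$ for all $I$, the gradient of $F^t$ has norm at most $\alpha C$. Throughout $\mathcal X$ its norm is therefore at most $261\alpha C\le G$.
- By (11), the gradient of client $m$ moves at speed at most
$$\alpha\gamma_m+\alpha\frac{\gamma_m}{\bar\gamma}\sum_I\frac{256\,C_I}{H_I}\le513\alpha\gamma_m\le\gamma_m.$$

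Every unconstrained minimizer of $\mathsf f_I^t$ lies within distance one of $z_I(t)$. These minimizers are jointly feasible. The gap of $F^t$ is thus the weighted sum of the nonnegative gaps of the $\mathsf f_I^t$.

**Information and loss.** Fix $I$ and a time $t$ in the first half of phase $i$. Condition on all signs except $\varsigma_{I,i}$. This sign affects one Gaussian coordinate in at most $6\lambda_mH_m$ samples of each carrier. By (10), the two transcripts have KL divergence at most
$$\sum_{\text{carriers}}6\lambda_mH_m\frac{2\alpha^2\gamma_m^2H_m^2}{\sigma_m^2}\le12\alpha^2.$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

At this time $z_I(t)=z_{I,i}$ and $\vartheta_{I,i}(t)=\varsigma_{I,i}$. Each of the two possible functions $\mathsf f_I^t$ has minimum $-c_0^2/2$, attained at $z_{I,i}+\varsigma_{I,i}c_0e_1$. Their average is convex, with zero value and zero gradient at $z_{I,i}$, so it is nonnegative. The two gaps at any point therefore add up to at least $c_0^2$. By the two-point testing bound, any rule has sign-averaged expected gap at least $c_0^2/4$ for $\mathsf f_I^t$.

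First halves of phases cover at least half of $[0,T]$. The sign-averaged risk is consequently at least
$$\frac{c_0^2}8\,\alpha\sum_IC_Ir_I=\frac{c_0^2\,\alpha DC}{1040}\gtrsim D\min\{C,LD\}.$$
Only finitely many signs affect $[0,T]$, so some deterministic choice has at least this risk. This proves (12) and the theorem. $\square$

### D.3 Proof of Corollary 5.2

Theorem 5.1 supplies every lower bound. The comparison class has no communication delay, so we may take $\tau=0$ in the upper bounds. Part (a) then follows from Theorem 4.2.

For (b), apply Theorem 4.1 with $\Delta=\min\{8K/\lambda_{\min},\mathcal E/\bar\gamma\}$. It gives
$$\mathcal R_T^\star\lesssim D\big(\mathcal H(\omega d)+2^{-\omega}LD+\mathcal E\big).$$
If $\mathcal E=\mathcal H(0)+LD$, take $\omega=0$. Otherwise take $\omega=\lceil\log_2(2+\kappa)\rceil$. Then $2^{-\omega}LD\le\mathcal E$, and Lemma A.1 gives $\mathcal H(\omega d)\le3\omega^{2/3}\mathcal E$.

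In (c) we have $\mathcal E=\mathcal H_\gamma\ge\mathcal H(\omega d)$ for every $\omega$, so no logarithm appears. $\square$
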